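# The Monotone Anti-Monge QAP with the Constant Permutation Property: Easy to Solve and Hard to Recognize

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix $B$ has the constant permutation property if a single permutation solves the Quadratic Assignment Problem QAP$(A,B)$ for every monotone Anti-Monge matrix $A$. In the known examples this permutation is given by a formula tailored to $B$. We ask whether it can be computed when one only knows that it exists, and we show that it can. For every $n\times n$ matrix with the property, a greedy rule based on matrix powers finds such a permutation with $O(n^4)$ arithmetic operations. The same holds if the property is only assumed for the product matrices $A=(x_ix_j)$ with $0\le x_1\le\dots\le x_n$.

In contrast, deciding whether a matrix has the property is strongly coNP-complete, even for symmetric matrices. Moreover, if the $x_i$ are restricted to 0 and 1, then finding the permutation is NP-hard even when its existence is guaranteed. We give applications to the recognition of permuted matrix classes and to the Pólya–Szegő inequality on finite graphs.

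## 1 Introduction

An instance QAP$(A,B)$ of the *Quadratic Assignment Problem* is specified by two real $n\times n$ matrices $A=(a_{ij})$ and $B=(b_{ij})$. One looks for a permutation $\pi\in S_n$ which minimizes

$$Z(\pi,A,B)=\sum_{i=1}^n\sum_{j=1}^n a_{\pi(i)\pi(j)}\,b_{ij}. \tag{1}$$

The problem is NP-hard, and much work has gone into finding matrix structures that make it tractable.

**The constant permutation property.** Let $\mathcal A$ be a class of matrices. A permutation is *constant* for $B$ with respect to $\mathcal A$ if it solves QAP$(A,B)$ for all $A\in\mathcal A$. If such a permutation exists, $B$ has the *constant permutation property*. Burkard, Çela, Rote and Woeginger [3] introduced this notion and studied it for the class of monotone Anti-Monge matrices. They established the property for three families of symmetric Toeplitz matrices: the benevolent matrices, the $k$-benevolent matrices, and the matrices of bandwidth one. The first of these results contains Supnick's theorem [17] on the Traveling Salesman Problem. Çela, Deineko and Woeginger [4] added the multi-cut matrices. In each case the constant permutation is written down explicitly.

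**Does the property make the problem easy?** Instances with the constant permutation property are customarily counted as easy, and [3] ends by asking whether, for Toeplitz matrices, the property separates the easy cases from the hard ones. However, the property only says that the optimal permutation does not depend on $A$. It might still depend on $B$ in an intractable way. For example, if $-B$ is the adjacency matrix of a graph, then a constant permutation displays a densest subgraph on $p$ vertices for every $p$. This leads to a question that we have not found in the literature:

*Given a matrix which is known to have the constant permutation property, can a constant permutation be computed in polynomial time?*

**Earlier work.** The closest algorithmic results recover a hidden ordering for one explicitly described class of matrices. Examples are the recognition of permuted Supnick matrices [6] and spectral seriation for Robinson matrices [1]; see [12] for the role of the latter class in the QAP. These classes are defined by short lists of inequalities, so a proposed ordering can be checked. In our setting, checking turns out to be coNP-hard.

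Orderings that are optimal for all weights at once also occur as nested solutions of edge-isoperimetric problems [2], and in the rearrangement inequalities on graphs of Pruss [14] and Steinerberger [16]. That work establishes or refutes the existence of such orderings for particular graphs, or gives sufficient conditions.

**Results.** We answer the question affirmatively for monotone Anti-Monge matrices, with no structural assumption on $B$. The algorithm is stated in Section 2 and analyzed in Section 3. It only needs the property for symmetric product matrices, which are the matrices of the turbine problem and the data arrangement problem of [3]. Section 4 shows that recognizing the property is coNP-complete. Section 5 shows that the answer becomes negative for 0-1 product matrices, unless P = NP. Section 6 contains two applications.

## 2 The Main Result

We begin with the matrix classes.

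**Definition 2.1** A matrix $A$ is an *Anti-Monge matrix* if $a_{ij}+a_{rs}\ge a_{is}+a_{rj}$ whenever $i<r$ and $j<s$. It is *monotone* if all its rows and columns are non-decreasing. The class of monotone Anti-Monge matrices is denoted by $\mathcal M$. The subclass of matrices $(x_ix_j)$ with $0\le x_1\le\dots\le x_n$ is denoted by $\mathcal P$. ■

The large entries of these matrices lie in the last rows and columns. It is therefore convenient to read a permutation backwards.

**Definition 2.2** The *ranking* of a permutation $\pi$ is the sequence $v_1,\dots,v_n$ given by $\pi(v_r)=n+1-r$. We write $V_p=\{v_1,\dots,v_p\}$. The matrix with entries $b_{v_rv_s}$, $1\le r,s\le n$, is the corresponding *ranked matrix* of $B$. ■

Let $J$ be the all-ones matrix and $e_j$ the $j$-th unit vector.

**Algorithm 2.3** The input is an $n\times n$ matrix $B$.

1. Choose a number $\beta$ larger than all entries of $B+B^T$, and set $M=\beta J-B-B^T$. Define the *moment sequence* of a vector $w$ by
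$$\mu(w)=\big(w^TMw,\ w^TM^2w,\ \dots,\ w^TM^{n-1}w\big).$$
2. For $p=1,\dots,n$, form for each $j\notin\{v_1,\dots,v_{p-1}\}$ the *trial vector*
$$e_j+\sum_{r=1}^{p-1}(p+1-r)\,e_{v_r}.$$
Let $v_p$ be an index $j$ whose trial vector has the lexicographically largest moment sequence. Ties are broken arbitrarily.
3. Output the permutation with ranking $v_1,\dots,v_n$. ■

**Example 2.1** Let $B$ be the adjacency matrix of the path $1,2,3,4$, and let $\beta=3$. Then

$$M=\begin{pmatrix}3&1&3&3\\1&3&1&3\\3&1&3&1\\3&3&1&3\end{pmatrix}.$$

In round 1 the first moments are equal and the second moments are $28,20,20,28$. The indices 1 and 4 are tied, and we take $v_1=4$. In round 2 the indices 1 and 2 share the largest first moment, and their second moments are 236 and 220. Thus $v_2=1$. In round 3 the indices 2 and 3 have first moments 100 and 96. The ranking is $4,1,2,3$, and the output $\langle\pi(1),\dots,\pi(4)\rangle=\langle3,2,1,4\rangle$ is the zig-zag permutation of [3]. ■

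**Theorem 2.4** *Let $\mathcal A$ be a class of matrices which contains $\mathcal P$ and is closed under transposition, for example $\mathcal M$ or $\mathcal P$. If $B$ has the constant permutation property with respect to $\mathcal A$, then Algorithm 2.3 outputs a constant permutation. If in addition $B$ is symmetric, then all constant permutations give the same ranked matrix.*

*The algorithm needs $O(n^4)$ arithmetic operations and comparisons, and it runs in polynomial time on rational input.*

Section 3 is devoted to the proof.

## 3 Proof of the Main Result

Throughout this section, $M$ is a symmetric matrix with positive entries, and $F(x)=x^TMx$. We write $x^*$ for the non-increasing rearrangement of a vector $x$, and $K$ for the cone of non-negative non-increasing vectors. We call $M$ *sorted* if

$$F(x)\le F(x^*)\qquad\text{for all }x\ge0. \tag{2}$$

An *automorphism* is a permutation matrix $g$ with $g^TMg=M$. It commutes with $M$, so $\mu(gw)=\mu(w)$ for all $w$.

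The danger for a greedy algorithm is a tie between two choices of which only one can be completed. The following stronger statement implies that every tie for the maximum is caused by a symmetry of $M$.

**Theorem 3.1** *Let $M$ be sorted and let $w\ge0$.*

(a) *The sequence $\mu(w)$ is lexicographically at most $\mu(w^*)$.*

(b) *If $\mu(w)=\mu(w^*)$, then $gw=w^*$ for some automorphism $g$.*

We first deduce the main theorem from it.

**Proof of Theorem 2.4.** Let $\sigma$ be a constant permutation and $\tau$ the output. The names of the indices of $B$ play no role in the algorithm, so we may assume that $\sigma$ has the ranking $1,\dots,n$. For all $A$ and $\pi$,

$$Z(\pi,A,M)=\beta\sum_{i,j}a_{ij}-Z(\pi,A,B)-Z(\pi,A^T,B). \tag{3}$$

For $A=(x_ix_j)\in\mathcal P$, the left side is $F(y)$ with $y_i=x_{\pi(i)}$. It is maximized by $\pi=\sigma$, for which $y$ is non-increasing. Hence $M$ is sorted.

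We claim that for every $p$ there is an automorphism $g_p$ with $g_pe_{v_r}=e_r$ for all $r\le p$. For $p=0$ take the identity. In round $p$ all trial vectors have the same rearrangement $w^*=(p,p-1,\dots,1,0,\dots,0)^T$. One of them is $g_{p-1}^{-1}w^*$, whose moment sequence is $\mu(w^*)$. By Theorem 3.1(a), the selected trial vector $w$ therefore satisfies $\mu(w)=\mu(w^*)$. Part (b) gives an automorphism $g_p$ with $g_pw=w^*$. Since the nonzero entries of $w$ are distinct, the claim follows.

For $p=n$ we obtain $m_{v_rv_s}=m_{rs}$ for all $r,s$. For symmetric $B$ this says that $\tau$ and $\sigma$ give the same ranked matrix. In general it gives $Z(\tau,A,M)=Z(\sigma,A,M)$, and by (3),

$$Z(\tau,A,B)+Z(\tau,A^T,B)=Z(\sigma,A,B)+Z(\sigma,A^T,B).$$

If $A\in\mathcal A$, both terms on the right are optimal values. Hence $\tau$ solves QAP$(A,B)$.

The powers $M,\dots,M^{n-1}$ take $O(n^4)$ operations. The trial vectors of one round have the form $y+e_j$ with a common $y$, and their moments are $y^TM^ky+2(M^ky)_j+(M^k)_{jj}$. Thus a round takes $O(n^3)$ operations. For rational input, all numbers that occur have polynomial length. ■

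For the rest of the section, $M$ is sorted. The tools are classical. Equitable partitions come from algebraic graph theory [8], and ordering indices by an eigenvector is the idea of spectral seriation [1]. Rearranging the extremal vector of a variational problem is the standard symmetrization argument, used on graphs by Pruss [14].

### 3.1 Equitable partitions

**Lemma 3.2** *Let $z\in K$ have positive entries, and let $g$ be a permutation matrix with $Mgz=gMz$. Then $F(gy)\le F(y)$ for every $y\in\mathbb R^n$ which is non-increasing on each level set of $z$.*

**Proof.** The symmetric matrix $D=M-g^TMg$ satisfies $Dz=0$. By (2), we have $x^TDx=F(x)-F(gx)\ge0$ for all $x\in K$. For large $t$ the vector $x=tz+y$ lies in $K$, and $x^TDx=y^TDy$. ■

Let $\Pi$ be a partition of $\{1,\dots,n\}$ into intervals, called *cells*. Let $C=C(\Pi)$ be the space of vectors that are constant on every cell. The partition is *equitable* if $MC\subseteq C$. Then $C^\perp$, the space of vectors with sum zero on every cell, is also invariant under $M$.

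The vector $x^\Pi$ arises from $x$ by sorting the entries within each cell into non-increasing order. If $y=y^\Pi$, then $\Pi[y]$ denotes the partition obtained by splitting every cell into the level sets of $y$. Its cells are again intervals.

**Observation 3.3** *If $y=y^\Pi$, then $y^Tw\le y^Tw^\Pi$ for every $w$. In case of equality, $w^{\Pi[y]}=w^\Pi$.*

**Proof.** The inequality is the rearrangement inequality [10], applied in each cell. In case of equality, no cell contains indices $i,j$ with $y_i>y_j$ and $w_i<w_j$, since exchanging $w_i$ and $w_j$ would increase $y^Tw$. So sorting $w$ within the cells of $\Pi[y]$ already sorts it within the cells of $\Pi$. ■

**Lemma 3.4** *Let $z\in K$ have positive entries. If $Mz$ is constant on each level set of $z$, then these level sets form an equitable partition.*

**Proof.** Let $C$ be the space belonging to this partition, and let $g$ be any permutation matrix that preserves every cell. Then $Mgz=Mz=gMz$. For $c\in C$, $y\in K$ and $\varepsilon>0$, Lemma 3.2 gives

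$$0\le F(c+\varepsilon y)-F(c+\varepsilon gy)=2\varepsilon\,(y-gy)^TMc+O(\varepsilon^2).$$

Thus $(y-gy)^TMc\ge0$, and replacing $c$ by $-c$ shows equality. Since $K$ spans $\mathbb R^n$, we get $g^TMc=Mc$. This holds for all such $g$, so $Mc\in C$. ■

### 3.2 Eigenvectors and automorphisms

The next lemma is the central step. It produces automorphisms from inequality (2) alone.

**Lemma 3.5 (The symmetry lemma)** *Let $\Pi$ be an equitable partition with fewer than $n$ cells. Let $\lambda$ be the largest eigenvalue of $M$ on $C^\perp$, and let $E\subseteq C^\perp$ be the corresponding eigenspace.*

(a) *If $u\in E$, then $u^\Pi\in E$.*

(b) *If $y\in E$, $y\ne0$ and $y=y^\Pi$, then $\Pi[y]$ is equitable and has more cells than $\Pi$.*

(c) *For every $u\in E$ there is an automorphism $g$ which preserves every cell of $\Pi$ and satisfies $gu=u^\Pi$.*

**Proof.** (a) Choose a positive $z\in C$ which decreases strictly from cell to cell. Since $Mz\in C$, Lemma 3.2 applies to every permutation matrix that preserves the cells. Hence $F(u^\Pi)\ge F(u)=\lambda\|u\|^2$. The vector $u^\Pi$ lies in $C^\perp$ and has the same norm as $u$. By the maximality of $\lambda$, it lies in $E$.

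(b) Choose $c\in C$ such that $z=y+c$ is positive and all its values on each cell exceed all its values on the next cell. Then $z\in K$, and the level sets of $z$ are the cells of $\Pi[y]$. The vector $Mz=\lambda y+Mc$ is constant on them, so Lemma 3.4 applies. As $y$ is a nonzero vector in $C^\perp$, at least one cell is split.

(c) Call two indices *equivalent* if they lie in the same cell and every vector of $E$ takes the same value on both. Call $u\in E$ *generic* if, within each cell, it takes different values on different equivalence classes. The non-generic vectors lie in finitely many proper subspaces of $E$, so the generic vectors are dense. The map $u\mapsto u^\Pi$ is continuous and there are only finitely many permutations. It therefore suffices to treat a generic $u$.

Let $y=u^\Pi$. By (a) it lies in $E$, so it is constant on each class. In each cell it takes as many different values as $u$, so it is generic too. Consequently, *within each cell, $u$ and $y$ have the same level sets*, namely the classes, and they take each value equally often. Hence there is a permutation matrix $h$ with $hy=u$ which maps every class onto a class of the same cell and preserves the order of the indices within each class.

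Take $z=y+c$ as in (b). Its level sets are the classes. Since $h$ fixes all vectors of $C$,

$$Mhz=M(u+c)=\lambda u+Mc=h(\lambda y+Mc)=hMz.$$

Let $K'$ be the cone of vectors that are non-increasing on every class. Lemma 3.2 gives $F(hx)\le F(x)$ for $x\in K'$, and $h$ maps $K'$ into itself. If $r$ is the order of $h$, then

$$F(x)\ge F(hx)\ge F(h^2x)\ge\dots\ge F(h^rx)=F(x)\qquad\text{for all }x\in K'.$$

So the quadratic forms $F(hx)$ and $F(x)$ agree on $K'$. As $K'$ has non-empty interior, they are identical. Thus $g=h^{-1}$ is the required automorphism. ■

### 3.3 Comparison of the moments

**Proof of Theorem 3.1(a).** Let $t$ exceed the spectral radius of $M$. The matrix

$$R=(tI-M)^{-1}=\sum_{k\ge0}t^{-k-1}M^k$$

is positive definite and has non-negative entries. For every vector $w$,

$$w^TRw=\max_{y\in\mathbb R^n}\big(2w^Ty-t\|y\|^2+F(y)\big),$$

and the maximum is attained at $y=Rw$. For $w\ge0$ this vector is non-negative. By the rearrangement inequality and (2), replacing $(w,y)$ by $(w^*,y^*)$ does not decrease the expression in parentheses. Hence

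$$\sum_{k\ge0}t^{-k-1}\big((w^*)^TM^kw^*-w^TM^kw\big)\ge0$$

for all large $t$. The term for $k=0$ vanishes, and the first nonzero coefficient, if there is one, must be positive. ■

**Proof of Theorem 3.1(b).** We have $w^TM^kw=(w^*)^TM^kw^*$ for $0\le k\le n-1$. The orthogonal projection onto an eigenspace of $M$ is a polynomial in $M$ of degree at most $n-1$. Therefore

$$\text{the projections of $w$ and $w^*$ onto each eigenspace of $M$ have equal norm.} \tag{4}$$

This remains true when $w$ is replaced by its image under an automorphism. Using such replacements, we construct finer and finer equitable partitions $\Pi$ with

$$w^\Pi=w^*. \tag{5}$$

When all cells are singletons, (5) says $w=w^*$, and the proof is complete.

*The first partition.* By the Perron–Frobenius theorem, the largest eigenvalue of $M$ is simple and has a positive unit eigenvector $z$. By (2), the vector $z^*$ also maximizes $F$ on the unit sphere, so $z^*=z$. By Lemma 3.4, the level sets of $z$ form an equitable partition $\Pi$. The numbers $z^Tw$ and $z^Tw^*$ are non-negative, so by (4) they are equal. Observation 3.3, applied to the partition with one cell, gives (5).

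*Refinement.* Let $\Pi$ be an equitable partition with fewer than $n$ cells that satisfies (5). Take $\lambda$ and $E$ as in Lemma 3.5, and let $u$ and $u'$ be the projections of $w$ and $w^*$ onto $E$. The eigenspace of $M$ for $\lambda$ is the orthogonal sum of $E$ and a subspace of $C$. By (5), the vectors $w$ and $w^*$ have the same projection onto $C$. Hence (4) gives $\|u\|=\|u'\|$.

Let $g$ be the automorphism that Lemma 3.5(c) provides for $u$. It preserves $C$ and commutes with $M$, so it commutes with the projection onto $E$. Replacing $w$ by $gw$ preserves (5), and afterwards $u=u^\Pi$. Observation 3.3 and the Cauchy–Schwarz inequality now yield

$$\|u\|^2=u^Tw\le u^Tw^*=u^Tu'\le\|u\|\,\|u'\|=\|u\|^2.$$

Thus $u^Tw=u^Tw^*$.

If $u\ne0$, set $y=u$. If $u=0$, then both $w$ and $w^*$ are orthogonal to $E$, and we let $y$ be any nonzero vector of $E$ with $y=y^\Pi$. Such a vector exists by Lemma 3.5(a). In both cases $y^Tw=y^Tw^*=y^Tw^\Pi$. By Observation 3.3, the partition $\Pi[y]$ satisfies (5). By Lemma 3.5(b), it is equitable and has more cells than $\Pi$. ■

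We remark that the algorithm needs a linear number of moments. Let $-B$ be the adjacency matrix of a path on $2m+1$ vertices. By [3, Theorem 2.5] and the uniqueness of the ranked matrix, the ranking of every constant permutation starts with the middle vertex. For $k<m$, walks of length $k$ from this vertex or its neighbors are not affected by the ends of the path. So $(M^k)_{jj}$ has the same value for all three vertices.

## 4 Recognizing the Constant Permutation Property

Let $R^{(pq)}$ be the matrix whose lower right $p\times q$ block consists of ones and whose other entries are zero. These matrices belong to $\mathcal M$, and $R^{(pp)}$ belongs to $\mathcal P$.

**Proposition 4.1** (Burkard, Çela, Rote and Woeginger [3, Lemma 3.4]) *Every non-negative matrix in $\mathcal M$ is a non-negative linear combination of the matrices $R^{(pq)}$.* ■

Adding a constant to all entries of $A$ does not change the optimal permutations. So a permutation is constant with respect to $\mathcal M$ if and only if it solves every QAP$(R^{(pq)},B)$. Write $b(P,Q)=\sum_{i\in P,\,j\in Q}b_{ij}$. Then $Z(\pi,R^{(pq)},B)=b(V_p,V_q)$, and for symmetric $B$ the condition becomes

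$$b(V_p,V_q)\le b(P,Q)\qquad\text{for all }\emptyset\ne P\subseteq Q,\text{ where }p=|P|,\ q=|Q|. \tag{6}$$

### 4.1 General matrices

The definition of the property has the form "there is a permutation such that for all competitors …", so membership in coNP is not evident. Theorem 2.4 removes the first quantifier.

**Theorem 4.2** *For each of the classes $\mathcal M$ and $\mathcal P$, deciding whether an integer matrix $B$ has the constant permutation property is coNP-complete. This holds even for symmetric non-negative matrices with zero diagonal and polynomially bounded entries.*

**Proof.** Let $\tau$ be the output of Algorithm 2.3. By Theorem 2.4, the matrix $B$ lacks the property if and only if $\tau$ is not constant. For $\mathcal M$ this is certified by $p$, $q$ and a permutation that beats $\tau$ on $R^{(pq)}$. For $\mathcal P$ it means that, for some permutation $\phi$, the expression $Z(\phi,xx^T,B)-Z(\tau,xx^T,B)$ takes a negative value. This is an integer quadratic form in the non-negative variables $x_1,x_2-x_1,\dots,x_n-x_{n-1}$, and deciding whether such a form takes a negative value is in NP [13]. Hence both problems are in coNP.

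For hardness we start from the following NP-complete problem [7].

**Problem:** INDEPENDENT SET

**Instance:** A graph $G$ on $W=\{w_1,\dots,w_s\}$ and an integer $k$ with $2\le k\le s$.

**Question:** Does $G$ have $k$ pairwise non-adjacent vertices?

Set $N=4s^3$ and $L=N^2(s^2+1)$. Take new indices $U=\{u_1,\dots,u_N\}$, and let $T=\{u_{k-1},\dots,u_N\}$. The symmetric matrix $B$ is indexed by $U\cup W$. Its nonzero entries are:

- $1$ for two distinct elements of $T$;
- $N^2$ for two adjacent vertices of $G$;
- $jL$ for an element of $U$ and the vertex $w_j$.

Let $\omega(P)$ be the sum of the subscripts $j$ with $w_j\in P$, so that $\omega(P)\le s^2$. For $P\subseteq Q$ we have $b(P,Q)=b_U+b_W+LX$, where

$$b_U=|P\cap T|\,(|Q\cap T|-1),\qquad b_W=b(P\cap W,Q\cap W),$$

$$X=|P\cap U|\,\omega(Q)+|Q\cap U|\,\omega(P).$$

Note that $b_U<N^2$ and $b_U+b_W<L$. For given sizes of $P\cap U$ and $Q\cap U$, the term $b_U$ is minimized by initial segments of $u_1,\dots,u_N$.

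**Claim 1** *If the answer is "Yes", then $B$ has no constant permutation with respect to $\mathcal P$.*

A constant permutation would satisfy $b(V_k,V_k)=0$. Every $k$-subset of $U$ contains two elements of $T$, so $V_k\not\subseteq U$. It would also satisfy $b(V_N,V_N)\le b(U,U)<L$. Hence $V_N$ does not meet both $U$ and $W$, and $N>s$ forces $V_N=U$. This contradicts $V_k\subseteq V_N$.

**Claim 2** *If the answer is "No", then the ranking $u_1,\dots,u_N,w_1,\dots,w_s$ satisfies* (6).

*Case 1: $q\le N$.* Here $b(V_p,V_q)<N^2$, so only pairs $(P,Q)$ with $X=0$ and $b_W=0$ can violate (6). The equation $X=0$ forces $Q\subseteq U$ or $Q\subseteq W$. If $Q\subseteq U$, then (6) follows from the remark on $b_U$. If $Q\subseteq W$, then $P$ is independent, and it remains so when any one vertex of $Q\setminus P$ is added. Hence $p\le k-2$ or $p=q=k-1$. In both situations $b(V_p,V_q)=0$.

*Case 2: $q>N$.* Let $a=\min\{p,N\}$, and write $|P\cap U|=a-i$ and $|Q\cap U|=N-j$, where $0\le i,j\le s$. The value of $X$ for $(V_p,V_q)$ is $X_0=a\,\omega(V_q)+N\omega(V_p)$. If $X>X_0$, then (6) holds because $b_U+b_W<L$. Since $\omega(P)\ge\omega(V_p)+i$ and $\omega(Q)\ge\omega(V_q)+j$,

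$$X-X_0\ge(a-i)j+(N-j)i-i\,\omega(V_q)-j\,\omega(V_p).$$

- If $i\ge1$, the right side is at least $N-s-2s^3>0$.
- If $i=0$ and $j\ge1$, then $a\le N-j<N$. Thus $\omega(V_p)=0$, and the right side is $aj>0$.
- If $i=j=0$, then $X\ge X_0$, with equality only if $P\cap W=V_p\cap W$ and $Q\cap W=V_q\cap W$. In that event both pairs have the same $b_W$, and $(V_p,V_q)$ minimizes $b_U$.

This proves Claim 2. Since $\mathcal P\subseteq\mathcal M$, the two claims give hardness for both classes. ■

In this construction, QAP$(R^{(kk)},B)$ has optimal value 0 exactly for the "Yes" instances. Thus, unless P = NP, Algorithm 2.3 cannot be made *robust* in the sense of Raghavan and Spinrad [15]: no polynomial algorithm can, for all $A\in\mathcal M$ and all $B$, either solve QAP$(A,B)$ or correctly report that $B$ lacks the property.

### 4.2 Toeplitz matrices

The matrices above are not Toeplitz matrices. For Toeplitz matrices, the most important candidate permutation is easy to check.

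Let $b_{ij}=f(|i-j|)$. Following [3], $B$ is *benevolent* if $f(i)\le f(i+1)$ for $1\le i<\lfloor n/2\rfloor$ and $f(i)\le f(n-i)$ for $1\le i<\lceil n/2\rceil$. The main theorem of [3] states that $\pi^*=\langle1,3,5,\dots,6,4,2\rangle$ is then constant with respect to $\mathcal M$. The converse also holds.

**Proposition 4.3** *If $\pi^*$ is constant for a symmetric Toeplitz matrix $B$ with respect to $\mathcal M$, then $B$ is benevolent.*

**Proof.** In the ranking of $\pi^*$, the distances of $v_2,v_3,\dots$ from $v_1$ are $1,1,2,2,\dots$. For $1\le i\le d\le n-i$, take $P=\{i\}$ and $Q=\{1,\dots,2i-1\}\cup\{i+d\}$. Then (6) gives

$$0\le b(P,Q)-b(V_1,V_{2i})=f(d)-f(i).$$

The choices $d=i+1$ and $d=n-i$ give the two conditions. ■

## 5 Product Matrices with 0-1 Entries

Let $\mathcal N$ consist of the matrices $R^{(pp)}$, which are the nonzero 0-1 matrices in $\mathcal P$. A permutation is constant with respect to $\mathcal N$ if every $V_p$ minimizes $b(P,P)$ among the sets of size $p$. This is the notion of nested solutions [2]. The class $\mathcal P$ in Theorem 2.4 cannot be replaced by $\mathcal N$.

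**Theorem 5.1** *Unless P = NP, no polynomial algorithm finds a constant permutation with respect to $\mathcal N$ for every symmetric 0-1 matrix that has one.*

**Proof.** Deciding whether a cubic graph is 3-edge-colorable is NP-complete [11]. Let $G$ be a cubic graph with $2m$ vertices, and let $B$ be the adjacency matrix of its line graph. For a set $P$ of $p$ edges, let $d_P(x)$ be the number of edges of $P$ at the vertex $x$. Then

$$b(P,P)=\sum_x d_P(x)\big(d_P(x)-1\big),\qquad\sum_x d_P(x)=2p.$$

Among all integer vectors with sum $2p$, the first sum is minimized exactly by those whose entries differ by at most one.

Suppose that $G$ is 3-edge-colorable. Each color class is a perfect matching, so listing the edges color by color attains this lower bound for every $p$. Thus a constant permutation exists, and every constant permutation attains the bound for every $p$. For such a permutation, all degrees are 1 in $V_m$ and 2 in $V_{2m}$. So $V_m$, $V_{2m}\setminus V_m$ and the remaining edges form a 3-edge-coloring.

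A polynomial algorithm would therefore decide 3-edge-colorability: run it on $B$, stop it if it exceeds its time bound, and test whether its output gives a coloring. ■

## 6 Two Applications of the Main Theorem

### 6.1 Permuted matrices

A *permuted copy* of a matrix arises by applying the same permutation to its rows and columns. Theorem 2.4 also solves QAP$(A,B)$ when $B$ has the property with respect to $\mathcal M$ and $A$ is a permuted copy of a matrix in $\mathcal M$. One first sorts the indices of $A$ by row sum plus column sum. Ties do not matter, because tied indices of a monotone matrix have identical rows and identical columns.

The theorem also gives one recognition algorithm for many permuted classes at once.

**Corollary 6.1** *Let $\mathcal B$ be a class of symmetric rational matrices with a polynomial membership test. Suppose that all $n\times n$ members have a common constant permutation $\sigma_n$ with respect to $\mathcal P$, computable in time polynomial in $n$. Then permuted copies of members of $\mathcal B$ can be recognized in polynomial time.*

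**Proof.** Run Algorithm 2.3 on the given matrix, and renumber its indices so that the output becomes $\sigma_n$. If the matrix is a permuted copy of $B'\in\mathcal B$, the result is $B'$, by the uniqueness of the ranked matrix. So one membership test suffices. ■

This covers the benevolent and the $k$-benevolent matrices of [3]. It also covers the non-negative combinations of multi-cut matrices in normal form, for which the constant permutation is given in [4] and the membership test in [5].

### 6.2 The Pólya–Szegő inequality on finite graphs

Fix an ordering $v_1,\dots,v_n$ of the vertices of a graph. For a vector $x\ge0$, let $x^\#$ carry the $p$-th largest entry of $x$ at $v_p$. We call the ordering an *$L^r$-ordering* if

$$\sum_{\text{edges }ij}|x^\#_i-x^\#_j|^r\le\sum_{\text{edges }ij}|x_i-x_j|^r\qquad\text{for all }x\ge0.$$

For infinite graphs, Pruss [14] proved that regular trees have an $L^2$-ordering, and Hajaiej, Han and Hua [9] proved that the square lattice has none. Steinerberger [16] asked which graphs have $L^r$-orderings. For finite graphs, the exponents 1 and 2 differ sharply in complexity.

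**Corollary 6.2** (a) *If a finite graph has an $L^2$-ordering, then one can be found in polynomial time.*

(b) *Unless P = NP, no polynomial algorithm finds an $L^1$-ordering for every finite regular graph that has one.*

**Proof.** (a) The $L^2$-orderings are the rankings of the constant permutations of the Laplacian matrix with respect to $\mathcal P$.

(b) An ordering is an $L^1$-ordering if and only if every $V_p$ has the smallest edge boundary among the sets of size $p$. Necessity follows by taking 0-1 vectors, and sufficiency is [16, Theorem 2]. The complement of the line graph in Theorem 5.1 is regular, say of degree $d$. In it, a set $P$ of size $p$ has $dp-p(p-1)+b(P,P)$ boundary edges. Its $L^1$-orderings are therefore the rankings of the constant permutations considered there. ■

## 7 Conclusions

We have shown that the constant permutation property with respect to monotone Anti-Monge matrices makes the QAP polynomially solvable. One algorithm works for all matrices with the property, and it needs no description of their structure. In particular, every Toeplitz matrix with the property lies on the easy side of the borderline discussed in [3].

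On the other hand, the property is coNP-complete to recognize. Unless NP = coNP, the symmetric matrices that have it admit no characterization by certificates that can be checked in polynomial time.

The problem of [3] of characterizing the *Toeplitz* matrices with the property is not settled here. Theorem 2.4 reduces its algorithmic form to testing (6) for one known ranking, and Proposition 4.3 carries out this test for $\pi^*$. We do not know whether the test is polynomial for all Toeplitz matrices, or for all 0-1 matrices.
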